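# Stable Function Approximation on Adaptive Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration converges when it is combined with a fixed averager. Gordon (1995) bounded the error of the limit by $2\epsilon/(1-\gamma)$, where $\epsilon$ measures how well the averager can represent the optimal value function. He left open the case of approximators that choose their own resolution, and we extend his theorem to that case.

Let $\epsilon_n$ be the error of the best mesh of size $n$ in a given hierarchy. The algorithm does not know this mesh. On every finite discounted Markov decision process, our adaptive form of value iteration stores $O(m)$ cells and reaches max-norm error $\frac{4}{1-\gamma}\cdot\frac{\epsilon_1+\dots+\epsilon_m}{m}$. Once $m\ge 4n/(1-\gamma)$, its error is at most $8\epsilon_n/(1-\gamma)$. Costs and transitions are arbitrary. The approximator must not overestimate the optimal value function, which can always be arranged by minimizing over each cell. We also treat greedy policies, nondiscounted processes and single-backup updates, and we prove lower bounds for fixed approximators and for algorithms with small memory.

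**Keywords:** dynamic programming, value iteration, function approximation, adaptive meshes

## 1 Introduction and background

Dynamic programming on a large state space needs a compact representation of the value function, and many natural representations make value iteration diverge. Gordon [Gor95] identified a safe class, the *averagers*, which includes grids, nearest-neighbor rules and linear interpolation. Write $H=1/(1-\gamma)$ for the horizon. His Theorems 3.1, 3.2 and 6.2 show that value iteration with an averager converges at rate $\gamma$ to a function within $2H\epsilon$ of the optimal value function $V^*$. Here $\epsilon$ is the distance from $V^*$ to the fixed points of the averager. Tsitsiklis and Van Roy [TVR96] proved similar results for state aggregation, showed that the bound is sharp, and bounded the loss of the greedy policy by $4\gamma H^2\epsilon$.

These bounds are only as good as the mesh, and choosing a good mesh requires knowing where $V^*$ varies. Gordon closes by noting that his proofs do not cover approximators which allocate their structure as they go.

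Many such methods exist. Some split cells along trajectories [Moo91], some use Bellman residuals [BC89, Grü97], and some use influence and variance [MM02]. Other work regroups states with the help of a full table of values [CGP+21], refines according to bounds for the current aggregation [GMT26], or studies exactness in the limit [GL26]. The finite-time analyses of [BS10, SBY21] assume known continuity bounds, and their guarantees are in terms of covering numbers. For elliptic equations there is a stronger kind of theorem, which says that adaptive refinement keeps pace with the best mesh for the unknown solution [BDD04]. We know of no published counterpart for general Markov decision processes.

The obstacle is that the algorithm never sees $V^*$. It sees backups of inaccurate estimates, and these can be rough where $V^*$ is flat. Section 7 gives a process that needs three cells, on which refinement by residuals makes arbitrarily many useless splits.

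We will prove that refinement by visit counts in Gordon's derived process does keep pace with the best mesh. Let $\bar\epsilon_m$ be the mean of $\epsilon_1,\dots,\epsilon_m$. With $O(m)$ cells we obtain these bounds.

| Quantity | Best fixed mesh of size $m$, if known | This paper, mesh unknown |
|---|---|---|
| Error at a given state | $2H\epsilon_m$ | $2H\bar\epsilon_m$ |
| Error in max norm | $2H\epsilon_m$ | $4H\bar\epsilon_m$, and $8H\epsilon_n$ if $m\ge4Hn$ |
| Loss of the greedy policy | $4\gamma H^2\epsilon_m$ | $2H^2\bar\epsilon_m$, and $4H^2\epsilon_n$ if $m\ge2H^2n$ |

If $\epsilon_n\le Bn^{-\alpha}$ with $0\le\alpha<1$, then $\bar\epsilon_m\le Bm^{-\alpha}/(1-\alpha)$. At such rates, not knowing the mesh costs only a constant factor, whatever the horizon.

Several ingredients are borrowed. The derived process is Gordon's, and its visit counts are the *influence* of [MM02]. Optimistic aggregation appears in [Whi78, GLD00], optimistic backups along trajectories in [BBS95, EGM20], and splitting after a quota of visits in [SBY21]. Our contributions are the comparison with the best mesh, the refinement and source rules that achieve it, and the lower bounds.

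## 2 Definitions and basic theorems

A Markov decision process (MDP) has a finite state set $S$, a finite action set, expected costs $c(x,a)$, and a discount $\gamma$. Except in section 4, $\gamma<1$. Write $P_{xa}V$ for the expected value of $V$ after taking action $a$ in state $x$. The backup operator is

$$(TV)(x)=\min_a\,[c(x,a)+\gamma P_{xa}V],$$

and $V^*$ is its fixed point. A policy $\pi$ assigns an action to each state and has cost $V^\pi$. It is *greedy* for $V$ if it attains the minimum above. The norm $\|\cdot\|$ is the max norm, and inequalities between functions hold at every state. The following fact is standard.

**Lemma 2.1** *Let $F$ be a monotone operator with $F(V+b)\le FV+\gamma b$ for all $V$ and all constants $b\ge0$. Then $F$ is a contraction with factor $\gamma$. If $FV\le V+b$ with $b\ge0$, the fixed point of $F$ is at most $V+Hb$.*

PROOF: The first claim follows from $V\le W+\|V-W\|$. For the second, $F(V+Hb)\le V+b+\gamma Hb=V+Hb$, so the iterates started at $V+Hb$ decrease to the fixed point. □

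DEFINITION: An *average* is a functional $\ell(V)=k+\sum_z\beta_zV(z)$ with $\beta_z\ge0$ and $\sum_z\beta_z\le1$. A *min-averager* $M$ assigns a finite nonempty set $\Lambda(x)$ of averages to each state, and fits

$$(MV)(x)=\min_{\ell\in\Lambda(x)}\ell(V).$$

Every averager of [Gor95] is a min-averager with one average per state. A min-averager is monotone and satisfies $M(V+b)\le MV+b$ for $b\ge0$. So it is a nonexpansion, and Lemma 2.1 applies to $MT$.

DEFINITION: A *hierarchy* is a finite tree of bounded degree whose nodes, called *cells*, are subsets of $S$. The root is $S$, and the children of a cell partition it. Each cell $C$ carries a min-averager $M_C$ which fits the states of $C$. To *split* a cell is to replace it by its children. A leaf of the tree may also be split: its only child is a copy of itself, which counts as a new cell.

A *mesh* of size $n$ is a set of cells obtained from the root by $n-1$ splits. The approximator $M_{\mathcal P}$ of a mesh $\mathcal P$ uses $M_C$ on each $C\in\mathcal P$.

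DEFINITION: A function $f$ is *representable* on $\mathcal P$ if $M_Cf=f$ on $C$ for every cell $C$ in or below $\mathcal P$. We assume that some function is representable on the root. Define

$$\epsilon_n=\min\{\|f-V^*\|: f\text{ is representable on a mesh of size at most }n\},\qquad \bar\epsilon_m=\frac1m\sum_{n=1}^m\epsilon_n .$$

The *local error* of a cell is $e(C)=\max_{x\in C}|V^*(x)-(M_CV^*)(x)|$. We write $e(\mathcal P)$ for the largest local error in $\mathcal P$.

No algorithm below has access to these numbers.

**Lemma 2.2** *Fewer than $n$ cells have $e(C)>2\epsilon_n$. If the weights $w(C)\in[0,1]$ have finite sum $\tau$, then for every $m$,*

$$\sum_Cw(C)e(C)\le 2m\bar\epsilon_m+2(\tau-m)\epsilon_m .$$

*When $\tau\ge m$, the right side is at most $2\tau\bar\epsilon_m$.*

PROOF: Let $f$ and $\mathcal P$ attain $\epsilon_n$. For a cell $C$ in or below $\mathcal P$ we have $V^*-M_CV^*=(V^*-f)+(M_Cf-M_CV^*)$ on $C$, so $e(C)\le2\epsilon_n$. The only other cells are those split in forming $\mathcal P$, and there are fewer than $n$ of them.

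Thus the $n$th largest local error is at most $2\epsilon_n$, and

$$\sum_Cw(C)e(C)\le2\tau\epsilon_m+\sum_C\big(e(C)-2\epsilon_m\big)^+\le2\tau\epsilon_m+2\sum_{n\le m}(\epsilon_n-\epsilon_m).$$

The last claim holds because $\epsilon_m\le\bar\epsilon_m$. □

DEFINITION: A hierarchy is *optimistic* if $M_CV^*\le M_DV^*\le V^*$ on $D$ whenever $D$ is a child of $C$.

In an optimistic hierarchy, splitting never increases $e(\mathcal P)$. Here are three examples.

1. **Cell minimum.** Let $M_CV=\min_{z\in C}V(z)$. This is optimistic for every MDP and every tree.
2. **Lowest corner.** Let $S$ be a grid, let the cells be boxes, and let $M_CV$ be the value at the lowest corner of $C$. This is optimistic if $V^*$ is nondecreasing in each coordinate.
3. **Interpolation.** Let $M_C$ interpolate multilinearly between the corners of a box. This is optimistic if $V^*$ is concave along each axis. In that case $M_CV^*\le V^*$ on the closed box, and so $M_CV^*=M_D(M_CV^*)\le M_DV^*$ on $D$.

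The last two are ordinary averagers, which read only a small sample of states. In the first two, $\epsilon_n$ is exactly Gordon's $\epsilon$ for the best mesh of size $n$. In the third, every continuous piecewise multilinear function on the mesh is representable. Appendix A treats higher-order approximation with no assumption on the shape of $V^*$.

## 3 Main results: discounted processes

Fix a mesh $\mathcal P$, write $M=M_{\mathcal P}$, and let $L$ be the fixed point of $MT$. Let $\pi$ be greedy for $L$. For each state $y$, choose an average $\ell_y\in\Lambda(y)$ that minimizes $\ell(TL)$, and call its weights $\beta_{yz}$.

DEFINITION: The *derived chain* moves from $y$ by jumping to $z$ with probability $\beta_{yz}$ and then making the transition for action $\pi(z)$. With the remaining probability it stops. Let $Q$ be its transition matrix. The *visit count* of a cell $C\in\mathcal P$ from a *source* state $x$ is

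$$N(C)=\sum_{k\ge0}\gamma^k\sum_{y\in C}Q^k(x,y).$$

The visit counts sum to a number between $1$ and $H$. In our examples the chain jumps only to one state per cell, or to the corners, so the counts can be computed on those states alone.

**Lemma 3.1** *We have $V^*(x)-L(x)\le\sum_CN(C)e(C)$. If $MV^*\le V^*+b$ with $b\ge0$, then $L\le V^*+Hb$. If $MV^*\le V^*$, then also $e(\mathcal P)\le\|V^*-L\|$.*

PROOF: Since $\pi$ is greedy for $L$, we have $(V^*-TL)(z)\le\gamma P_{z\pi(z)}(V^*-L)$. So

$$(MV^*-L)(y)\le\ell_y(V^*)-\ell_y(TL)\le\gamma\,\big(Q(V^*-L)\big)(y).$$

Adding $V^*-MV^*$ to both sides and iterating gives

$$V^*-L\le\sum_{k\ge0}\gamma^kQ^k(V^*-MV^*),\tag{1}$$

which implies the first claim. The second is Lemma 2.1, since $MTV^*=MV^*$. For the third, $L\le V^*$ gives $L=MTL\le MV^*\le V^*$. □

Lemma 3.1 charges the error to the cells, in amounts we cannot observe. The algorithm therefore limits how long any one cell can be charged.

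**Adaptive value iteration.** Start from any mesh, by default the root, and give each cell a *credit* of zero. In round $t=1,\dots,m$, with current mesh $\mathcal P_t$:

1. Iterate $V\leftarrow M_{\mathcal P_t}TV$ to its limit $L_t$.
2. Choose a source $x_t$ and compute the visit counts $N_t$.
3. Add $w_tN_t(C)$ to the credit of each $C\in\mathcal P_t$, where $w_t\ge0$ is the largest number that keeps all credits at most $1$.
4. Split one cell whose credit is $1$. Its children start with credit zero.

Because the tree is finite, the approximator eventually stops changing, and so do the $L_t$. The question is how accurate they are while the mesh is still small.

**Theorem 3.1 (adaptive averagers)** *Take any discounted MDP, any hierarchy, any starting mesh, and any rule for choosing sources. In every round, step 1 converges at rate $\gamma$ from any initial guess, and*

$$L_t\le V^*+H\,\|(M_{\mathcal P_t}V^*-V^*)^+\| .$$

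*In particular, $L_t\le V^*$ if the hierarchy is optimistic. Moreover:*

*(a) some round has $V^*(x_t)-L_t(x_t)\le2H\bar\epsilon_m$;*

*(b) for each $n$, some round has $V^*(x_t)-L_t(x_t)\le2H\epsilon_n+\frac{Hn}{m}\,e(\mathcal P_t)$.*

PROOF: The claims before (a) follow from Lemmas 2.1 and 3.1. Let $w(C)=\sum_tw_tN_t(C)\le1$ be the final credit of $C$, and let $\tau$ be the total credit. The $m$ split cells have credit $1$, and each $N_t$ sums to at most $H$. So

$$m\le\tau\le H\sum_tw_t .$$

Lemmas 3.1 and 2.2 now give

$$\sum_tw_t\,(V^*-L_t)(x_t)\le\sum_Cw(C)e(C)\le2\tau\bar\epsilon_m .\tag{2}$$

The right side is at most $2H\bar\epsilon_m\sum_tw_t$, which proves (a).

For (b), let $R$ be the set of cells with $e(C)>2\epsilon_n$. Their total credit is less than $n$, while $\sum_tw_t\ge m/H$. So some round has $\sum_{C\in R}N_t(C)\le Hn/m$. In that round apply Lemma 3.1, bounding $e(C)$ by $e(\mathcal P_t)$ on $R$ and by $2\epsilon_n$ elsewhere. □

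With a one-cell hierarchy and $m=1$, this is Gordon's theorem for an arbitrary averager, including his bound $2H\epsilon$. With an optimistic hierarchy and all sources equal to $x$, the number $\max_tL_t(x)$ is within $2H\bar\epsilon_m$ of $V^*(x)$. If there is only one action and the $M_C$ are averagers, then (1) is an equality, and (a) holds for the absolute error without optimism.

For a bound in max norm we need sources at which the error is nearly largest. The algorithm can find them by calling itself.

DEFINITION: The *trial value* $\hat V_t(x)$ is the largest estimate of $V^*(x)$ found by a separate run of $m$ rounds. This run starts from $\mathcal P_t$ with zero credits and always uses the source $x$. Its mesh is then discarded.

**Theorem 3.2 (max norm)** *Let the hierarchy be optimistic, and start from the root. In each round let $x_t$ maximize $\hat V_t-L_t$, and call the maximum $g_t$. Return the function $L=L_t$ whose $g_t$ is least. Then no mesh of size greater than $2m$ is formed, and*

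$$0\le V^*-L\le4H\bar\epsilon_m .$$

*For every $n$ with $m\ge4Hn$, we also have $\|V^*-L\|\le8H\epsilon_n$.*

PROOF: Put $E_t=\|V^*-L_t\|$. Since $L_t\le\hat V_t\le V^*$,

$$g_t\le(V^*-L_t)(x_t),\qquad E_t\le g_t+\|V^*-\hat V_t\| .$$

Part (a) of Theorem 3.1, applied to the trials, gives $\|V^*-\hat V_t\|\le2H\bar\epsilon_m$. Applied to the main run, it gives $\min_tg_t\le2H\bar\epsilon_m$. This proves the first bound.

Now let $m\ge4Hn$ and $d=2H\epsilon_n$. Every mesh $\mathcal P$ in a trial of round $t$ has $e(\mathcal P)\le e(\mathcal P_t)\le E_t$, by optimism and Lemma 3.1. So part (b) gives $\|V^*-\hat V_t\|\le d+E_t/4$, and therefore

$$E_t\le\tfrac43(g_t+d)\quad\text{for every }t.$$

Part (b) applied to the main run gives a round with $g_t\le d+E_t/4\le d+(g_t+d)/3$, that is, $g_t\le2d$. The returned round then has $g_t\le2d$ too, so its error is at most $4d=8H\epsilon_n$. □

The proof uses the accuracy of $\hat V_t$ only at a state where $V^*-L_t$ is largest. So it suffices to run trials from a set known to contain such a state. For the lowest-corner rule, the highest corners of the current cells form such a set.

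To obtain a good policy, no trials are needed.

**Theorem 3.3 (policies)** *Let the hierarchy be optimistic. In each round let $x_t$ maximize $TL_t-L_t$, and call the maximum $\rho_t$. Let $\pi$ be greedy for the $L_t$ whose $\rho_t$ is least. Then $\|V^\pi-V^*\|\le2H^2\bar\epsilon_m$. For every $n$ with $m\ge2H^2n$, we also have $\|V^\pi-V^*\|\le4H^2\epsilon_n$.*

PROOF: First, $\rho_t\ge0$: if $TL_t\le L_t$, then Lemma 2.1 gives $V^*\le L_t$, so $L_t=V^*$ and $\rho_t=0$. Let $\pi_t$ be greedy for $L_t$. Lemma 2.1, applied to the backup operator of $\pi_t$, gives

$$L_t\le V^*\le V^{\pi_t}\le L_t+H\rho_t .$$

Since $TL_t\le V^*$, we have $\rho_t\le(V^*-L_t)(x_t)$. Part (a) of Theorem 3.1 then gives $\min_t\rho_t\le2H\bar\epsilon_m$.

Also $e(\mathcal P_t)\le\|V^*-L_t\|\le H\rho_t$. So if $m\ge2H^2n$, part (b) gives a round with $\rho_t\le2H\epsilon_n+\rho_t/2$, that is, $\rho_t\le4H\epsilon_n$. □

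## 4 Nondiscounted processes

Without discounting, an averager can cut states off from the goal. Gordon proves convergence when all policies are proper and the averager is self-weighted, and he bounds the error only when $V^*$ is exactly representable. Optimism gives convergence and a relative error bound even when some policies are improper.

Let $\gamma=1$, and add an absorbing cost-free goal which lies in no cell and whose value is held at zero. Assume that every other cost is at least $c_0>0$, and that some policy is *proper*, meaning that it reaches the goal with probability one from every state.

We use the following theorem from [BT89], quoted as Theorem 2.3 in [Gor95]. If a proper policy exists, and every improper policy has infinite cost from some state, then value iteration converges to the optimal value function from any initial guess.

**Theorem 4.1** *Let the hierarchy be optimistic, and let each of its averages have $k=0$ and weights summing to one. Put $\lambda=1+2\bar\epsilon_m/c_0$. Then step 1 always converges, $L_t\le V^*$, and for any sources some round has $V^*(x_t)\le\lambda L_t(x_t)$. If the rule of Theorem 3.2 is used with $\hat V_t/L_t$ in place of $\hat V_t-L_t$, the returned function satisfies*

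$$L\le V^*\le\lambda^2L .$$

PROOF: For each mesh, $MT$ is the backup operator of a derived MDP. An action at $y$ consists of an average in $\Lambda(y)$ together with an original action for each state that the average reads. Every such action costs at least $c_0$, so improper policies have infinite cost from some state.

We have $MTV^*\le V^*$ and $V^*\ge0$. So the derived policy that is greedy for $V^*$ has total cost at most $V^*$, and it is therefore proper. By the quoted theorem, iteration of $MT$ converges to a limit $L_t$, and $c_0\le L_t\le V^*$.

In the same way, the derived chain for $L_t$ has total cost at most $L_t(x)$ from $x$. So its expected number of steps is at most $L_t(x)/c_0$. It follows that $Q^k\to0$, so (1) holds with $\gamma=1$, and (2) follows as before. Now $\tau\le\sum_tw_tL_t(x_t)/c_0$, so some round has $(V^*-L_t)(x_t)\le(\lambda-1)L_t(x_t)$.

Applying this to the trials gives $V^*\le\lambda\hat V_t$. Applying it to the main run gives $\min_t\max_x\hat V_t(x)/L_t(x)\le\lambda$. Together these prove the last claim. □

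## 5 Refining along trajectories

Section 3 solves a new problem after every split. We now let the mesh change while the values are still moving. The total number of cell backups will be of the same order as in $H$ iterations on a fixed mesh of size $m$.

Let $\gamma<1$. Take an optimistic binary hierarchy that uses the cell minimum or the lowest corner, and write $Z(C)$ for the set of states that $M_C$ reads. Then $Z(C)$ contains a minimizer of $V^*$ on $C$, and $e(C)=\max_CV^*-\min_CV^*$.

The algorithm keeps one value per cell, which defines a function $V$. The root starts with the value $H\min_{z\in Z(S),a}c(z,a)$. Let $K=\lceil16H\rceil$. An *episode* begins with $y$ equal to a source and repeats the following step.

1. Let $C$ be the cell containing $y$. Find $z\in Z(C)$ and $a$ that minimize $q=c(z,a)+\gamma P_{za}V$. If $q$ exceeds the value of $C$, raise that value to $q$.
2. If this is the $K$th visit to $C$, split $C$. Its children inherit its value and start with no visits.
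3. With probability $(1-\gamma)/2$, end the episode. Otherwise draw the next $y$ from the transition for $(z,a)$.

**Theorem 5.1** *Run $9m$ episodes, choosing each source by any rule based on the past. Then $V$ never decreases and never exceeds $V^*$. The expected number of steps is $18Hm$, and the expected number of splits is at most $9m/8$. The error $V^*-V$ at the source at the start of an episode, averaged over the episodes, has expectation at most $11H\bar\epsilon_m$.*

In particular, if the sources are drawn independently from a start distribution, the same bound holds for the expected error of the final $V$ under that distribution.

PROOF: Let $c_1=\min_{z\in Z(S),a}c(z,a)$. Bellman's equation at a minimizer of $V^*$ in $Z(S)$, and at a state attaining $c_1$, gives

$$c_1+\gamma\min V^*\le\min V^*\le c_1+\gamma\big(\min V^*+e(S)\big).$$

So the initial gap $\Delta=\min V^*-Hc_1$ satisfies $0\le\Delta\le2H\epsilon_1\le2Hm\bar\epsilon_m$. If $V\le V^*$, then $q\le\min_{Z(C)}TV^*=\min_CV^*$, so $V\le V^*$ persists. An episode has mean length $2H$, which gives the counts of steps and splits.

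Number the steps consecutively across episodes. At step $i$, let $V_i$ be the function before the step, let $h_i=(V^*-V_i)(y_i)\ge0$, and let $u_i$ be the amount by which $C_i$ is raised. We have $V_i(y_i)+u_i\ge q_i$ and $V_{i+1}\le V_i+u_i$. Hence

$$h_i\le e(C_i)+u_i+V^*(z_i)-q_i\le e(C_i)+2u_i+\gamma P_{z_ia_i}(V^*-V_{i+1}).\tag{3}$$

Let $G$, $D$ and $U$ be the expected sums of $h_i$, $e(C_i)$ and $u_i$ over all steps. Let $G_0$ be the expected sum of $h_i$ over first steps of episodes. All four are finite.

An episode continues with probability $(1+\gamma)/2$. When it does, $h_{i+1}$ has conditional mean $P_{z_ia_i}(V^*-V_{i+1})$. So with $\kappa=2\gamma/(1+\gamma)$, summing (3) gives

$$G\le D+2U+\kappa(G-G_0).\tag{4}$$

To bound $U$, note that a cell can be raised by at most the gap between its initial value and the minimum of $V^*$ on it. For the root this gap is $\Delta$. For a child of $C$ it is at most $h_i+e(C)$, for each of the $K$ steps $i$ that visited $C$. Averaging over those steps and summing over at most two children gives

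$$U\le\Delta+\frac2K(G+D).$$

Substitute this into (4), using $4/K\le1/(4H)\le(1-\kappa)/2$. We get

$$\kappa G_0+\tfrac{1-\kappa}2\,G\le\tfrac54D+2\Delta .$$

Since $G\ge G_0$, it follows that $G_0\le\frac52D+4\Delta$.

Finally, apply Lemma 2.2 with $w(C)$ equal to the number of visits to $C$ divided by $K$. Its bound is affine in $\tau$, and $\tau$ has mean $18Hm/K\ge m$. So $D\le36Hm\bar\epsilon_m$, and $G_0\le98Hm\bar\epsilon_m$. Dividing by $9m$ completes the proof. □

## 6 Can we do better?

### 6.1 Fixed approximators

One might hope to get adaptivity from Gordon's theorem itself, by designing a nonlinear nonexpansion that selects a mesh for each target. The next theorem shows that the outputs of such an approximator cannot all be compact.

**Theorem 6.1** *Let $\phi_1,\dots,\phi_k$ have disjoint supports, with $0\le\phi_i\le h$ and $\phi_i(y_i)=h$. Let $M$ be a max-norm nonexpansion such that each of the functions $\pm\phi_i$ is at distance less than $h/4$ from a fixed point of $M$. Then the outputs of $M$ take all $2^k$ sign patterns on $y_1,\dots,y_k$. So a memory that can hold every output needs at least $k$ bits.*

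PROOF: Given signs $s_i$, let $u=\frac12\sum_is_i\phi_i$. Then $\|u-s_i\phi_i\|\le h/2$ for each $i$. Let $f$ be a fixed point with $\|f-s_i\phi_i\|<h/4$. Then

$$\|Mu-s_i\phi_i\|\le\|u-f\|+\|f-s_i\phi_i\|<h .$$

So $(Mu)(y_i)$ has sign $s_i$. □

### 6.2 Cost

The iterations for $L_t$ and $N_t$ both converge at rate $\gamma$, and they can be stopped early. For instance, if $L\le V^*$ and $MTL\le L+\eta$, the proof of the first claim of Lemma 3.1 goes through with $e(C)+\eta$ in place of $e(C)$.

With the lowest-corner rule, Theorem 3.2 uses a number of backups that is polynomial in $m$, $H$ and the logarithm of the required precision. This number does not depend on $|S|$.

With the cell minimum, a backup must search the cell, so in general the saving is in memory. Some search is unavoidable: a single costly absorbing state gives $\epsilon_n=0$ for $n=O(\log|S|)$, and it could be anywhere. Up to logarithmic factors and an arbitrary additive tolerance, Theorem 3.3 and the single-source case of Theorem 3.1 use $O(mH)$ sweeps through the model and store $O(m)$ numbers.

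Theorem 3.2 with the cell minimum needs a trial from every state. It takes time polynomial in $m$, $H$ and the size of the model, and it still stores $O(m)$ numbers. By comparison, exact value iteration stores $|S|$ numbers, and trying every mesh takes time exponential in $m$.

### 6.3 The dependence on the horizon

DEFINITION: A *sweep algorithm* reads the list of state-action pairs, with their costs and transition probabilities, $p$ times in a fixed order. It keeps $s$ bits between entries. It may be randomized, and its computation is unrestricted.

**Theorem 6.2** *Fix $1/2<\gamma<1$. There are arbitrarily large state sets $S$, each with an action set, an order, a state $r$, and a number $m=O(H^2\log^2|S|)$, for which the following holds. Define $\bar\epsilon_m$ by a balanced binary hierarchy with the cell minimum. Suppose that a sweep algorithm performs one of these tasks on every MDP, with probability at least $2/3$:*

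*(a) estimate $V^*(r)$ to within $H\bar\epsilon_m/6$;*

*(b) name the action $\pi(r)$ of some policy with $\|V^\pi-V^*\|\le H^2\bar\epsilon_m/6$.*

*Then $ps=\Omega(|S|)$.*

We use the following theorem on set disjointness [KS92, Raz92]. Two parties hold subsets $X$ and $Y$ of a set $W$. To distinguish $|X\cap Y|=0$ from $|X\cap Y|=1$ with probability $2/3$, they must exchange $\Omega(|W|)$ bits. In part (b), polynomials play the role that nearly orthogonal vectors play in [WAS21].

PROOF: Take $k\ge2$ and a prime $q$ with $kH\le q\le4kH$. Let $W$ be the set of polynomials of degree less than $k$ over $\mathbb F_q$, called *words*. The states are a *hub* $r$, the words, and the *checkpoints* $(u,v)\in\mathbb F_q^2$. So $|S|\le3|W|$ and $q=O(H\log|S|)$. There are $|W|+1$ actions.

Every state has a default action, which costs $1$ and leads to the hub. Some states also have *free moves*, which cost $0$. Unused actions duplicate the default. Free moves from the hub and checkpoints will depend only on $X$, and those from words only on $Y$. Listing the words last lets the two parties simulate the algorithm with $O(ps)$ bits.

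In both parts, the hub has a free move to each word in $X$, and words outside $Y$ have no free move. Consider a policy that does not move from the hub into $X\cap Y$. Starting at $r$, it pays $1$ at least every second step, so

$$V^\pi(r)\ge\frac{\gamma}{1-\gamma^2}>\frac H3 .\tag{5}$$

For (a), give each word in $Y$ a free move to the hub. All values then lie between $\gamma V^*(r)$ and $1+\gamma V^*(r)$, so $\bar\epsilon_m\le1/2$ for every $m$. If the sets meet, $V^*(r)=0$, and otherwise (5) gives $V^*(r)>H/3$. An estimate within $H/12$ distinguishes the two cases.

For (b), instead give each word $z\in Y$ a free move to the checkpoint $(u,z(u))$, with $u$ uniformly random. Give each checkpoint $(u,v)$ a free move to every $z\in X$ with $z(u)=v$.

Suppose $X\cap Y=\{z^*\}$. Let $Z$ consist of the hub, $z^*$, and the $q$ checkpoints $(u,z^*(u))$. Then $V^*=0$ on $Z$, and $V^*\le1$ everywhere. Outside $Z$ there are three cases.

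- A word outside $Y$ has value $1$.
- A checkpoint has free moves only to words outside $Y$, so its value is at least $\gamma$.
- A word in $Y$ agrees with $z^*$ at fewer than $k\le q/H$ points. Its free move misses $Z$ with probability at least $\gamma$, so its value is at least $\gamma^3$.

A mesh of size at most $n=1+(q+2)\lceil\log_2|S|\rceil$ isolates the states of $Z$. So $\epsilon_n\le(1-\gamma^3)/2\le3/(2H)$. Also $\epsilon_1\le1/2$. With $m=\lceil Hn\rceil$ we get

$$\bar\epsilon_m\le\frac n{2m}+\frac3{2H}\le\frac2H .$$

The permitted loss is therefore at most $H/3$. By (5), the named action must be the move to $z^*$. With $O(\log|W|)$ further bits, the parties check whether the named word lies in both sets. The check always fails when the sets are disjoint, so this protocol decides disjointness. □

So the constant $2$ in Theorems 3.1(a) and 3.3 cannot be lowered to $1/6$ by any algorithm with $ps=o(|S|)$.

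Part (b) is a true cost of not knowing the mesh. On a known partition, one can fit by the cell maximum, as in robust aggregation [PS14]. The limit $U$ satisfies $TU\le U\le V^*+2H\epsilon$, so by Lemma 2.1 its greedy policy loses only $2H\epsilon$.

## 7 Examples

### 7.1 Jumps at unknown locations

Gordon notes that his bound is weak when $V^*$ has discontinuities in unknown places. Let $S$ be a line of $2^k$ states with dyadic cells, and let $V^*$ be piecewise constant with $j\ge1$ jumps. Then $\epsilon_n=0$ for $n>jk$. Theorem 3.2 with the cell minimum recovers $V^*$ exactly with $O(Hjk)$ cells, whatever the transitions are. If $V^*$ is also nondecreasing, the lowest-corner rule does the same without searching cells.

In contrast, apply Theorem 6.1 to the indicators of single states. A nonexpansion whose $\epsilon$ is below $1/4$ for every function with at most two unit jumps needs $2^k$ bits.

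### 7.2 Uneven smoothness

Let $S$ be a fine dyadic grid in $[0,1)^d$ with $d\ge2$, and let the cells be dyadic cubes with the cell minimum. Suppose $V^*$ is the restriction of a continuous $f$ with $\|\nabla f\|_{L^p}\le1$, where $d<p<\infty$. The following count is due to Birman and Solomjak [BS67]; its constants depend only on $d$ and $p$.

By Morrey's inequality, a cube of side $2^{-j}$ has $e(C)=O(2^{-j(1-d/p)}\|\nabla f\|_{L^p(C)})$. So the number of such cubes with $e(C)>\eta$ is $O(\min\{2^{jd},\eta^{-p}2^{-j(p-d)}\})$. These numbers sum over $j$ to $O(\eta^{-d})$, so $\epsilon_n=O(n^{-1/d})$.

Theorem 3.2 therefore gives error $O(Hm^{-1/d})$ with $O(m)$ cells. On the other hand, the class contains $k$ disjoint bumps with height of order $k^{-1/d+1/p}$. By Theorem 6.1, every nonexpansion with $m$-bit outputs has worst-case $\epsilon=\Omega(m^{-1/d+1/p})$. That exponent tends to zero as $p$ decreases to $d$.

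### 7.3 Refinement by residuals

Let $\gamma>1/2$, and let there be one action. States $x_0$ and $x_1$ are absorbing, with costs $0$ and $1$. A block of $2^k$ further states is arranged in sibling pairs. In each pair, one state moves to $x_1$ at cost $0$, and the other moves to $x_0$ at cost $\gamma H$. The root splits into $\{x_0,x_1\}$ and the block, and the block splits dyadically. Since $V^*=\gamma H$ on the whole block, $\epsilon_3=0$.

Use the cell minimum, and always split the cell that contains the largest Bellman residual. While $\{x_0,x_1\}$ is a single cell, its estimate is $0$ and its largest residual is $1$. Every cell of the block with two or more states has a residual of $\gamma H>1$. So this rule makes $2^k-1$ useless splits before the one that matters. The rule of Theorem 3.3 reaches residual zero within $\lceil6H^2\rceil$ rounds, for every $k$.

## 8 Conclusions and further research

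Gordon's convergence theorem and error bound extend to approximators that build their own mesh. The error of the given mesh is replaced by the mean error of the best meshes of sizes $1$ through $m$. No fixed nonexpansion with compact outputs has this property. The bounds for a single state and for greedy policies are optimal up to constants among algorithms with few sweeps and small memory.

Two questions remain open. When $\epsilon_n$ falls faster than $1/n$, the mean $\bar\epsilon_m$ lags behind it, and we use $O(Hn)$ cells to match a mesh of size $n$. We do not know whether an efficient algorithm can manage with $O(n)$. We also do not know whether the max-norm bound can be reached efficiently in a few sweeps, without a trial from every state.

## A Higher-order approximation

Let each cell carry a linear space $F_C$ of functions on $C$, such as the polynomials of a fixed degree. Assume that $F_C$ contains the constants, and that restriction to a child $D$ maps $F_C$ into $F_D$. Call $f$ representable on $\mathcal P$ if it lies in $F_C$ on each $C\in\mathcal P$, and define $\epsilon_n$ accordingly. Put

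$$e(C)=2\min_{f\in F_C}\max_C|V^*-f| .$$

Then Lemma 2.2 still holds, and splitting does not increase $e$.

Given a mesh and a source $x$, let $L$ maximize $f(x)$ over representable $f$ satisfying $f(z)-\gamma P_{za}f\le c(z,a)$ for all $z$ and $a$. This is the approximate linear program analyzed in [dFVR03]. The next lemma localizes its error bound.

**Lemma A.1** *We have $L\le V^*$. A dual solution yields counts $N(C)\ge0$ with sum $H$ such that $V^*(x)-L(x)\le\sum_CN(C)e(C)$.*

PROOF: The constant $H\min c$ is feasible, and every feasible $f$ satisfies $f\le Tf$ and hence $f\le V^*$. Duality gives $\mu_{za}\ge0$ with $\sum\mu_{za}c(z,a)=L(x)$ such that the measures

$$I=\delta_x+\gamma\sum_{z,a}\mu_{za}P_{za},\qquad O=\sum_{z,a}\mu_{za}\delta_z$$

agree on every representable function. In particular they give each cell the same mass $N(C)$. Their common total mass is then $H$.

Let $f$ be the best approximation to $V^*$ on each cell. Since $c(z,a)\ge V^*(z)-\gamma P_{za}V^*$,

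$$V^*(x)-L(x)\le(I-O)V^*=(I-O)(V^*-f)\le\sum_CN(C)e(C).\qquad\square$$

Use this $L$ and these counts in steps 1 and 2 of adaptive value iteration. Parts (a) and (b) of Theorem 3.1 then hold with the same proof.

**Theorem A.1** *Take any discounted MDP. Let $\hat V$ be the trial values from runs of $m$ rounds, and let $V$ be the best max-norm fit to $\hat V$ on a mesh of size at most $n$. Then $\|V-V^*\|\le\epsilon_n+4H\bar\epsilon_m$.*

*If $m\ge8Hn$, and the procedure is repeated with the trials starting from the mesh of the previous fit, then the successive fits satisfy*

$$\|V_j-V^*\|\le10H\epsilon_n+2^{-j}\|V_0-V^*\| .$$

PROOF: The triangle inequality gives $\|V-V^*\|\le\epsilon_n+2\|\hat V-V^*\|$. Part (a) of Theorem 3.1 now gives the first claim.

Put $E_j=\|V_j-V^*\|$. The mesh of $V_j$ and its refinements have local errors at most $2E_j$. So part (b) gives $\|\hat V-V^*\|\le2H\epsilon_n+E_j/4$. Hence $E_{j+1}\le5H\epsilon_n+E_j/2$, and the second claim follows by induction. □

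The best fit is found by splitting the worst-fitting cell $n-1$ times. This works because fewer than $n$ cells have fitting error above the optimum, and splitting never increases the error.
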